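# A Short Regret Proof for the Multi-Armed Bandit with Persistent Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decisions pay off gradually, and a learner must act again before the payments are complete. In the Multi-Armed Bandit with Persistent Reward (MAB-PR) of Agostini (2021), each pull is paid in $T_{\max}$ bounded instalments. The main theorem of that work states that the policy PR-NT-UCB-P has expected regret $O(T_{\max}\ln N)$ after $N$ rounds. Its proof treats the instalments of every arm as independent. We give a short proof that needs this independence for one optimal arm only. It applies Hoeffding's inequality once, to that arm, and handles the suboptimal arms by linearity of expectation. The resulting bound holds in finite time, and its leading coefficient is four times smaller than the original one. We also show that the theorem is false if independence, which the original statement does not mention, is dropped altogether.

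## 1 Introduction

A company that sells a subscription learns the value of the contract one monthly fee at a time. A service that recommends a playlist learns its value one song at a time. In both cases new customers arrive while earlier rewards are still being collected, and the decision maker would like to use the part already observed.

Agostini (2021) models such situations as a bandit problem in which each reward is spread over $T_{\max}$ rounds. The policy PR-NT-UCB-P of that thesis replaces the missing instalments with fake values and plays the arm with the largest upper confidence bound. Theorem 4 of the thesis, its strongest guarantee, bounds the regret by $O(T_{\max}\ln N)$ as $N\to\infty$. The bounds given there for the other frequentist policies are of order $T_{\max}^2\ln N$.

This paper gives a simpler proof of that theorem. We follow the *debt* of an arm, namely the amount by which its total reward falls short of what the same number of optimal pulls would earn on average. An arm whose index reaches the optimal mean has a small debt, by the definition of the index. Moreover, the expected debt of an arm is exactly its contribution to the regret. Hence there is no need to show that a suboptimal arm is estimated accurately.

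One hypothesis must be made explicit. The thesis applies McDiarmid's inequality to the individual instalments, which requires them to be independent, although its theorem does not say so. We prove the theorem assuming independence within a single optimal arm, which is less than the original proof uses. With no such assumption the regret can grow polynomially, so the unrestricted statement cannot be proved.

### 1.1 Paper Structure

- Section 2 recalls the usual analysis and discusses earlier work.
- Section 3 defines the problem and the regret.
- Section 4 describes the policy and proves the theorem. The whole proof is in Section 4.2. Section 4.3 treats two other versions of the policy, and Section 4.4 gives the counterexample.
- Section 5 concludes.

## 2 Preliminaries

### 2.1 The Analysis of Upper Confidence Bounds

The proof in the thesis follows the analysis of UCB1 by Auer et al. (2002). A pull of a suboptimal arm is attributed to one of three causes: the optimal arm is underestimated, the suboptimal arm is overestimated, or the suboptimal arm has too few samples. The first two causes are controlled by tail bounds. The third requires a threshold on the number of samples, which for persistent rewards is found by solving a quadratic inequality.

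We keep only the first tail bound. The following is the one external result used in our proofs.

**Lemma 1** (Hoeffding, 1963). *Let $Y$ be a sum of $q$ independent random variables with values in $[0,r]$. For every $x>0$,*

$$\mathbb P\left(\mathbb E[Y]-Y>r\sqrt{qx/2}\right)\le e^{-x}.$$

### 2.2 Related works

Joulani et al. (2013) analyze UCB when each reward arrives whole after a delay. Romano et al. (2022) develop the model of the thesis under an explicit independence assumption, called $\alpha$-smoothness, and obtain a regret bound with leading coefficient 8. Van den Broek et al. (2023) allow unevenly spread rewards and again use the three-cause argument.

Shorter arguments are known for ordinary bandits. Slivkins (2019) and Krishnamurthy (2025) work on an event on which every arm is estimated accurately, and the former examines the last pull of each arm. Audibert et al. (2009) and Lattimore and Szepesvári (2020, Chapters 7–8) compare the indices with a fixed level rather than with each other. We borrow both the last-time argument and the fixed level, and our treatment of the optimal arm is the standard one. All these proofs also use concentration for the suboptimal arms, which is the step we remove.

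The tool that replaces it comes from sequential analysis. There, the identity of Wald (1944) is used to bound the mean time a random walk needs to cross a boundary (Lorden, 1970; Robbins, 1970). A curved boundary can be replaced by a supporting line, as in Chen (2015). Ren and Zhang (2024) use boundary crossing to obtain sharp finite-time bounds for Gaussian bandits with horizon-dependent indices. The leading coefficient 2 that we obtain is already known for UCB with immediate rewards (Lattimore and Szepesvári, 2020, Chapter 8). Our contribution is to combine these ideas in one pathwise inequality for the debt, which absorbs both the fake values and the rounds in which optimism fails.

Finally, Salomon et al. (2011) show that UCB has polynomial regret when its exploration constant is too small. Our counterexample adapts their two-armed construction.

## 3 Problem Formulation

### 3.1 The MAB-PR Problem

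There are $K\ge2$ arms and $N\ge K$ rounds; with one arm the regret is zero. We write

$$T=T_{\max},\qquad D=\frac{T(T-1)}2 .$$

Arm $j$ has a known deterministic *feedback* $R_j\ge0$ and a sequence of i.i.d. vectors in $[0,1]^T$, called *buckets*. The sequences of different arms are independent. The coordinates of a bucket are its *bins*.

At round $t$ the agent pulls an arm $a_t$ and thereby opens the next bucket $(Z_{t,1},\dots,Z_{t,T})$ of that arm. The *pull reward* is

$$X_t=R_{a_t}\sum_{m=1}^T Z_{t,m}.$$

Bin $m$ is read only at round $t+m-1$. This is the *myopic* configuration of the thesis.

We say that an arm has *independent bins* if the $T$ coordinates of its bucket are mutually independent. They need not be identically distributed.

### 3.2 Performance measures

Let $\mu_j$ be the mean pull reward of arm $j$, and set $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. Let $n_j(t)$ be the number of pulls of arm $j$ in rounds $1,\dots,t$. Let $S_j(t)$ be the sum of their pull rewards, including the bins not yet read. The expected pseudo-regret, which we simply call regret, is

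$$\mathbb E[\mathfrak R_N]=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E[n_i(N)].$$

## 4 The Algorithm and Its Guarantees

### 4.1 PR-NT-UCB-P

The agent cannot compute $S_j(t)$. It uses the sum $\tilde S_j(t)$ obtained by giving each unread bin a fake value. The thesis fills half of these bins with ones and half with zeros. We allow any rule with values in $[0,1]$, and any rule for breaking ties. At the end of round $t\ge K$, the index of arm $j$ is

$$u_j(t)=\frac{\tilde S_j(t)}{n_j(t)}+R_j\,c_j(t),\qquad c_j(t)=\sqrt{\frac{2T\ln t}{n_j(t)}}+\frac{D}{n_j(t)}. \tag{1}$$

This exploration term is the one fixed in the original proof. The description of the policy in the thesis displays a slightly different term, which we treat in Section 4.3.

**Algorithm 1** PR-NT-UCB-P

```
1: for t = 1, ..., K do pull arm t
2: for t = K, ..., N-1 do
3:     fill the unread bins and compute u_j(t) for every arm j
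4:     at round t+1, pull an arm with the largest u_j(t)
```

### 4.2 PR-NT-UCB-P Theoretical Analysis

**Theorem 1.** *Suppose that some optimal arm has independent bins. Then PR-NT-UCB-P, with the index (1), satisfies*

$$\mathbb E[\mathfrak R_N]\le\sum_{i:\Delta_i>0}\left(\frac{2R_i^2\,T_{\max}\ln N}{\Delta_i}+2R_iT_{\max}(T_{\max}-1)+3\mu^*\right).$$

*In particular, for given feedbacks and gaps, the regret is $O(T_{\max}\ln N)$ as $N\to\infty$.*

**Proof of Theorem 1.** Define the debt of arm $j$ as $L_j(t)=n_j(t)\mu^*-S_j(t)$. At the end of any round at most $(T-1)+\dots+1=D$ bins are unread, so $|\tilde S_j(t)-S_j(t)|\le R_jD$. Multiplying (1) by $n_j(t)$ therefore gives

$$n_j(t)\big(u_j(t)-\mu^*\big)=R_j\sqrt{2Tn_j(t)\ln t}-L_j(t)+e_j(t),\qquad 0\le e_j(t)\le2R_jD. \tag{2}$$

*The optimal arm.* Let $*$ be an optimal arm with independent bins. Call a round $t\in\{K,\dots,N\}$ *bad* if $u_*(t)<\mu^*$, and let $F$ be the number of bad rounds. If $t$ is bad, then by (2) there is an $s\le t$ such that the first $s$ buckets of arm $*$ pay less than $s\mu^*-R_*\sqrt{2Ts\ln t}$. For each $s$ this has probability at most $t^{-4}$, by Lemma 1 with $q=sT$ and $r=R_*$. Hence

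$$\mathbb E[F]\le\sum_{t\ge2}t^{-3}\le\tfrac12 .$$

*A suboptimal arm $i$.* Let $\tau$ be the last round in $\{K,\dots,N\}$ with $u_i(\tau)\ge\mu^*$, or $\tau=0$ if there is none. Every pull of $i$ after round $\tau$, except possibly the first, immediately follows a round $t$ with $u_*(t)\le u_i(t)<\mu^*$. So there are at most $1+F$ pulls of $i$ after round $\tau$, and each adds at most $\mu^*$ to the debt. Bounding $L_i(\tau)$ by (2), or using $L_i(0)=0$, we obtain

$$\begin{aligned}
L_i(N)&\le R_i\sqrt{2Tn_i(N)\ln N}+2R_iD+\mu^*(1+F)\\
&\le\frac{\Delta_i\,n_i(N)}2+\frac{R_i^2T\ln N}{\Delta_i}+2R_iD+\mu^*(1+F),
\end{aligned}\tag{3}$$

where the second line uses $\sqrt{xy}\le(x+y)/2$. Each arm is chosen before its bucket is opened, so

$$\mathbb E[L_i(N)]=\sum_{t=1}^N\mathbb E\big[(\mu^*-X_t)\mathbf 1_{\{a_t=i\}}\big]=\Delta_i\,\mathbb E[n_i(N)].$$

Taking expectations in (3) and rearranging yields

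$$\Delta_i\,\mathbb E[n_i(N)]\le\frac{2R_i^2T\ln N}{\Delta_i}+4R_iD+2\mu^*\big(1+\mathbb E[F]\big). \tag{4}$$

Summing over the suboptimal arms completes the proof. ∎

For comparison, the sample threshold derived in the thesis, where $R_i$ is normalized to 1, corresponds to a leading term $8T_{\max}\ln N/\Delta_i$ per arm.

### 4.3 Other Forms of the Exploration Term

The same two steps cover two other versions of the policy. The first is the one displayed in the description of the algorithm in the thesis, where both summands lie under the square root:

$$c_j(t)=\sqrt{\frac{2T\ln t+D}{n_j(t)}}. \tag{5}$$

The original proof does not treat this version. Only the additive constant in our bound changes.

**Theorem 2.** *Suppose that some optimal arm has independent bins. Then PR-NT-UCB-P, with the exploration term (5), satisfies*

$$\mathbb E[\mathfrak R_N]\le\sum_{i:\Delta_i>0}\left(\frac{R_i^2(2T\ln N+D)}{\Delta_i}+2R_iD+6\mu^*(1+DT)\right).$$

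**Proof of Theorem 2.** Identity (2) becomes

$$n_j(t)\big(u_j(t)-\mu^*\big)=R_j\sqrt{n_j(t)(2T\ln t+D)}-L_j(t)+e_j(t),$$

where $|e_j(t)|\le R_jD$, and $e_j(t)=0$ if arm $j$ has no unread bin. The argument leading to (4) now gives

$$\Delta_i\,\mathbb E[n_i(N)]\le\frac{R_i^2(2T\ln N+D)}{\Delta_i}+2R_iD+2\mu^*\big(1+\mathbb E[F]\big).$$

It remains to show that $\mathbb E[F]\le3DT+2$.

Call a round $t$ *early* if $n_*(t)<3D$ and arm $*$ has an unread bin. A bucket has unread bins for fewer than $T$ rounds, so at most $3DT$ rounds are early. In any other round, either $e_*(t)=0$ or $\frac35\sqrt{n_*(t)D}\ge D$. By the Cauchy–Schwarz inequality, $\sqrt{x+y}\ge\frac45\sqrt x+\frac35\sqrt y$, so in such a round

$$n_*(t)\big(u_*(t)-\mu^*\big)\ge\tfrac45R_*\sqrt{2Tn_*(t)\ln t}-L_*(t).$$

Apply Lemma 1 with $x=\frac{64}{25}\ln t$ and sum over the possible values of $n_*(t)$. The probability that $t$ is bad and not early is at most $t\cdot t^{-64/25}\le t^{-3/2}$. Since $\sum_{t\ge2}t^{-3/2}\le2$, the claim follows. ∎

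The second version is the policy TP-UCB-FR of Romano et al. (2022). In their $\alpha$-smooth setting, $T=\alpha\phi$ with integers $\alpha$ and $\phi$. The nonnegative instalments of a pull of arm $j$ form $\alpha$ consecutive blocks of length $\phi$, whose sums are independent and lie in $[0,\bar R_j/\alpha]$. The policy is Algorithm 1 with all fake values equal to zero and with the index

$$u_j(t)=\frac{\tilde S_j(t)}{n_j(t)}+\bar R_j\sqrt{\frac{2\ln t}{\alpha\,n_j(t)}}+\frac{B_j}{n_j(t)},\qquad B_j=\frac{\phi(\alpha+1)\bar R_j}{2}.$$

**Theorem 3.** *In the $\alpha$-smooth setting, TP-UCB-FR satisfies*

$$\mathbb E[\mathfrak R_N]\le\sum_{i:\Delta_i>0}\left(\frac{2\bar R_i^2\ln N}{\alpha\Delta_i}+\phi(\alpha+1)\bar R_i+3\mu^*\right).$$

*The block sums need to be independent only for one optimal arm.*

**Proof of Theorem 3.** At any time, block $k$ is incomplete for at most $k\phi$ pulls. Thus

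$$0\le S_j(t)-\tilde S_j(t)\le\sum_{k=1}^{\alpha}k\phi\,\frac{\bar R_j}{\alpha}=B_j .$$

Hence (2) holds with $\bar R_j/\sqrt\alpha$ in place of $R_j\sqrt T$, and with $B_j$ in place of $2R_jD$. The proof of Theorem 1 applies with these substitutions, using Lemma 1 with $q=s\alpha$ and $r=\bar R_*/\alpha$. ∎

### 4.4 Dependent Bins

If the bins of the optimal arm move together, its pull reward fluctuates on the scale $T$, whereas the exploration term is calibrated for the scale $\sqrt T$. An unlucky start can then exclude that arm for the whole horizon.

**Theorem 4.** *For every $T\ge33$ there is a two-armed MAB-PR instance, with dependent bins in the optimal arm, on which PR-NT-UCB-P has regret $\Omega(N^{1-\ln2})$ as $N\to\infty$. This holds for both exploration terms (1) and (5), and for every choice of fake values.*

**Proof of Theorem 4.** Let $R_1=R_2=1$. A bucket of arm 1 consists entirely of ones or entirely of zeros, with probability $1/2$ each. Every bin of arm 2 equals $1/4$. Arm 1 is optimal and $\Delta_2=T/4$.

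Put $k=\lceil\ln N\rceil$. With probability $2^{-k}$, the first $k$ buckets of arm 1 are all zero. On this event, consider a round $t\le N$ with $n_1(t)=k$, so that $t\ge k$. For either exploration term,

$$u_1(t)\le\sqrt{2T}+\sqrt{\frac Dk}+\frac{2D}k,\qquad u_2(t)\ge\frac T4+\frac{\sqrt{2T\ln k}-D}{n_2(t)}.$$

Since $T>32$, we have $\sqrt{2T}<T/4$. For all sufficiently large $N$, it follows that $u_1(t)<T/4\le u_2(t)$ in every such round. So on this event arm 1 is pulled at most $k$ times, and

$$\mathbb E[\mathfrak R_N]\ge2^{-k}(N-k)\frac T4\ge\frac T8\,N^{-\ln2}(N-k).\qquad∎$$

## 5 Conclusions

When one optimal arm has independent bins, the $O(T_{\max}\ln N)$ guarantee for PR-NT-UCB-P follows from one tail bound and one pathwise inequality for the debt. The proof needs no tail bound for the suboptimal arms, no division into three causes, and no sample threshold. For this reason the bins of all the other arms may be arbitrarily dependent. The same argument lowers the leading coefficient from 8 to 2, both for this policy and for TP-UCB-FR under $\alpha$-smoothness.

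Theorem 4 shows that some restriction on the optimal arm is unavoidable for PR-NT-UCB-P. This matters in applications such as subscriptions, where a cancellation sets all the later bins to zero. A natural next step is to determine which dependent bucket distributions still give logarithmic regret. Inequality (4) holds without any independence, so it would suffice to bound the expected number of bad rounds.
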